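# Double Shrinkage and Oracle Selection of Tuning Parameters for Bayesian Lassos with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Chakraborty (2017) tune the Bayesian lasso and elastic net (EN) by maximizing the marginal likelihood, and state that this empirical Bayes (EB) choice escapes double shrinkage. We study tuning under Gaussian errors and squared error loss for the fitted values, with an arbitrary fixed design and an arbitrary true mean $\eta$. For known error variance $\sigma^2$ we prove an exact form of their claim: multiplying the EB fit by a constant above one never lowers its risk. This holds for every family of priors closed under dilation in which the maximum is attained. The loss of EB can nevertheless exceed the best loss on the solution path by a factor of order $n^{2/3}$. We then show that Stein's risk estimate, which can be read from the solution path and the slope of the marginal likelihood, tunes almost as well as an oracle. With probability $1-\delta$, its error norm exceeds the minimum over all tuning values by at most $C\sigma\{\log(n+p+\|\eta\|/\sigma+1/\delta)\}^{1/2}$, where $C$ is universal. For the lasso, or any other single symmetric log-concave prior with a free scale, $p$ drops out. When $\sigma$ is unknown and the working noise level is at least a fixed multiple of $\sigma$, a similar bound holds with leading factor $(1-2\,\mathrm{df}/n)^{-1/2}$, over fits with degrees of freedom $\mathrm{df}<n/2$.

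**MSC 2020 subject classifications:** primary 62C12, 62J07; secondary 62F15, 60E15.

**Keywords:** Bayesian lasso, double shrinkage, elastic net, empirical Bayes, log-concavity, oracle inequality, solution path.

## 1 Introduction

Suppose that
$$y=\eta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\qquad n\ge2, \tag{1}$$
and that $\eta$ is estimated by $X\hat\beta$, where $X$ is a fixed $n\times p$ matrix. We place no condition on $X$ or $p$, and $\eta$ need not lie in the column space of $X$. The Bayesian lasso (Park and Casella, 2008) and the Bayesian EN (Li and Lin, 2010) take $\hat\beta$ to be the posterior mean under the prior
$$\pi(\beta\mid\sigma)\propto\prod_{j=1}^p\exp\Big\{-\frac{\lambda_1|\beta_j|}{\sigma}-\frac{\lambda_2\beta_j^2}{2\sigma^2}\Big\}, \tag{2}$$
with $\lambda_2=0$ for the lasso. Roy and Chakraborty (2017) show how to compute the whole marginal likelihood surface and the whole solution path, and they select $(\lambda_1,\lambda_2)$ by maximizing the former. Their theory concerns Monte Carlo error. We take up two statistical questions that it leaves open.

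The first is whether EB shrinks by the right amount. Zou and Hastie (2005) observed that the naive EN shrinks twice, and they corrected it by multiplying the estimate by a constant above one. Accordingly, we say that a fit suffers from *double shrinkage* if such a multiplication lowers its risk. Roy and Chakraborty assert, without proof, that EB is free of double shrinkage. Theorem 1 proves this for known $\sigma$, with no error term. Corollary 1 shows that, up to a logarithmic remainder, no bounded rescaling in either direction helps. It also quantifies the effect of misestimating $\sigma$.

The identity behind these results is familiar for Gaussian priors (MacKay, 1992). Earlier frequentist work on marginal likelihood tuning gives contraction rates (Rousseau and Szabó, 2017) or limit laws under conditions on the design (Lee and Deb, 2026). Clarté et al. (2023) find it well calibrated in a classification model with Gaussian inputs. Sáenz and Sur (2026) describe posterior means for isotropic Gaussian designs and smooth, strongly log-concave priors.

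The second question is whether any rule can match the best tuning value for every design. EB cannot (Proposition 1), as Wahba (1985) also found for splines. For ridge regression the answer is yes. Kneip (1994), following Li (1986), proved an oracle inequality for unbiased risk estimation over ordered linear smoothers; see also Bellec and Yang (2020). These arguments depend on linearity.

For nonlinear estimators, Abadie and Kasy (2019) and Miolane and Montanari (2021) obtain excess loss $o(n)$, for coordinatewise rules and for the lasso with Gaussian design respectively. Baraud et al. (2014) select among arbitrary estimators, at the price of a leading constant above one and a dimension penalty. The closest result we know is that of Bellec and Zhang (2021). They use Stein's (1981) unbiased risk estimate (SURE) to select among finitely many Lipschitz estimators. Their remainder in the error norm can be of order $\sigma n^{1/4}$, and they show that this is unavoidable for SURE in that generality.

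Theorem 3 reduces the remainder to $\sigma$ times the square root of a logarithm for posterior means under symmetric log-concave priors. It covers the entire continuum of tuning values and has leading constant one. The main reason is a reverse Poincaré inequality: the expected squared Frobenius norm of the Jacobian of such a posterior mean is bounded by a universal multiple of its risk, in units of $\sigma^2$. Hence the noise in SURE is small wherever the loss is small. We also prove that every solution path has a skeleton of polynomial size, however ill conditioned $X$ is.

Section 2 sets up the models and treats double shrinkage. Section 3 gives the uniform bound along the path and the oracle inequalities. Section 4 works through examples, and Section 5 lists limitations. The longer proofs are in the Supplementary Material at the end.

## 2 Hierarchical models and double shrinkage

### 2.1 Priors, fits and the slope of the marginal likelihood

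A *shape* is a symmetric log-concave probability measure on $\mathbb R^p$. A tuning value $\lambda$ consists of a shape and a scale $\tau\ge0$. Given $\lambda$ and a working noise level $s>0$, the working model is
$$y\mid\beta\sim N_n(X\beta,s^2I),\qquad \beta=s\tau U,\qquad U\sim\text{the shape}.$$
We allow two kinds of families, and attach a number $M$ to each.

* **(A)** There are $M$ fixed shapes. The Bayesian lasso, the group lasso, or any other prior defined by a fixed norm has $M=1$.
* **(B)** The shapes have densities proportional to $\prod_j\exp\{-a|U_j|-(1-a)U_j^2/2\}$, with $a\in[0,1]$. Here we put $M=p$.

Family (B) is the whole EN family (2), with $\lambda_1=a/\tau$ and $\lambda_2=(1-a)/\tau^2$, together with the null model $\tau=0$. An intercept with a flat prior is handled by projecting orthogonally to $\mathbf 1_n$, which replaces $n$ by $n-1$.

For $s=1$ and data $z$, write $m_\lambda(z)$ for the marginal density. Write $u_\lambda(z)$ and $S_\lambda(z)$ for the posterior mean and covariance of $\theta=X\beta$. For general $s$, the marginal likelihood, the fit and the degrees of freedom are
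$$s^{-n}m_\lambda(y/s),\qquad \hat\eta_{\lambda,s}=s\,u_\lambda(y/s),\qquad \mathrm{df}_{\lambda,s}=\operatorname{tr}S_\lambda(y/s).$$
We drop subscripts when no confusion can arise.

Let $D$ be the derivative of the log marginal likelihood in $\log\tau$, with $D=0$ at $\tau=0$. Differentiating with the law of $U$ fixed gives
$$s^2D=E\{\langle y-\theta,\theta\rangle\mid y\}=\langle y-\hat\eta,\hat\eta\rangle-s^2\,\mathrm{df}. \tag{3}$$
In family (B) with $\tau>0$, differentiating the prior density instead gives
$$D=E\Big\{\sum_j\big(a|U_j|+(1-a)U_j^2\big)\ \Big|\ y\Big\}-p. \tag{4}$$
Every EB maximizer has $D=0$.

Below, $C$ denotes a universal constant that may change between occurrences. Probabilities and unconditional expectations refer to (1).

### 2.2 Empirical Bayes does not shrink twice

The first result does not need log-concavity.

**Theorem 1.** *Fix $0<s\le\sigma$. Let $\mathcal N$ be a family of proper priors for $\beta$ that contains the law of $t\beta$, for every $t\ge1$, whenever it contains the law of $\beta$. Suppose that for almost every $y$ the marginal likelihood under $N_n(X\beta,s^2I)$ attains its maximum over $\mathcal N$. Let $\hat\eta$ be the posterior mean of $X\beta$ under a maximizer. Then, for every $X$, every $\eta$ and every $c\ge1$,*
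$$E\|c\hat\eta-\eta\|^2\ \ge\ E\|\hat\eta-\eta\|^2+(c-1)^2E\|\hat\eta\|^2 .$$

For the lasso and EN the maximum is attained. Indeed, the marginal likelihood is continuous in $(a,\tau)$, and if $X\ne0$ it tends to zero as $\tau\to\infty$, uniformly in $a$. The theorem also applies to horseshoe and nonlocal priors with a free global scale, which Roy and Chakraborty name as directions for future work. The maximizer may be nonunique and may jump as $y$ varies.

The proof shows that maximizing the marginal likelihood can only add degrees of freedom. The added term is analogous to the search degrees of freedom of Tibshirani (2015).

## 3 Selection of tuning parameters

### 3.1 A uniform bound along the solution path

Fix $\kappa,\delta\in(0,1]$ and put
$$N=n+M+\frac{\|\eta\|}{\sigma}+\frac1\kappa+\frac1\delta,\qquad R=\frac{C_0\,\sigma}{\kappa}\sqrt{\log N},$$
where $C_0$ is a sufficiently large universal constant. When $\sigma$ is known, one may take $s=\sigma$ and $\kappa=1$.

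**Theorem 2.** *For a family of type (A) or (B), there is an event $\Omega$ of probability at least $1-\delta$ on which*
$$\big|\langle\epsilon,\hat\eta_{\lambda,s}-b\eta\rangle-\omega^2\,\mathrm{df}_{\lambda,s}\big|\ \le\ R\big(\|\hat\eta_{\lambda,s}-b\eta\|+R\big) \tag{5}$$
*for all $\lambda$, all $s\ge\kappa\sigma$, all $b\in\mathbb R$, and both $\omega^2=\sigma^2$ and $\omega^2=\|\epsilon\|^2/n$.*

Since (5) is simultaneous, $\lambda$ and $s$ may depend on the data in any way. The proof uses three lemmas. The first controls the variation of the posterior covariance.

**Lemma 1.** *For every $\lambda$ we have $u(0)=0$, $\nabla u=S$ and $0\preceq S\preceq I$. Moreover,*
$$\|S(z)-S(z')\|_F\le2\|z-z'\|,\qquad \sum_{k=1}^n\|\partial_kS(z)\|_F^2\le12\|S(z)\|_F^2 .$$

The second gives the reverse Poincaré inequality and treats a single tuning value.

**Lemma 2.** *Let $\sigma=1$, and fix $\lambda$ and $s\ge\kappa$. Then*
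$$E\|S(y/s)\|_F^2\le48\kappa^{-2}E\|\hat\eta-E\hat\eta\|^2. \tag{6}$$
*For $L\ge1$, with probability at least $1-Ce^{-L}$, the left side of (5) is at most $C\kappa^{-1}\sqrt L\,(\|\hat\eta-b\eta\|+\sqrt L)$ for all $b$ and both values of $\omega^2$.*

The third supplies a nonrandom skeleton.

**Lemma 3.** *Let $Y\ge\max(3,n,M)$. There is a set of at most $Y^C$ tuning values such that every $\lambda$ has some $\lambda'$ in the set with*
$$\|S_\lambda(z)-S_{\lambda'}(z)\|_{\rm op}\le1/Y\qquad\text{for all }\|z\|\le Y.$$

*Proof of Theorem 2.* Rescale so that $\sigma=1$. With probability at least $1-\delta/2$ we have $\|\epsilon\|\le\sqrt n+\{2\log(2/\delta)\}^{1/2}$. Then $\|\epsilon\|\le N$ and $\|y\|\le N$.

Take the skeleton of Lemma 3 with $Y=N^2$, and a grid of spacing at most $N^{-3}$ for $1/s\in(0,1/\kappa]$. There are at most $N^C$ pairs. With $L$ a large multiple of $\log N$, Lemma 2 holds at all of them with probability at least $1-\delta/2$.

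Given $(\lambda,s)$, Lemmas 1 and 3 provide a pair $(\lambda',s')$ of this grid with
$$\|S_\lambda(ty/s)-S_{\lambda'}(ty/s')\|_{\rm op}\le3N^{-2},\qquad 0\le t\le1.$$
Since
$$\hat\eta_{\lambda,s}=\int_0^1S_\lambda(ty/s)\,y\,dt, \tag{7}$$
the two fits are within $3/N$ of each other. The corresponding values of $\langle\epsilon,\hat\eta\rangle$ differ by at most 3, and so do those of $\omega^2\mathrm{df}$. Enlarging $C_0$ gives (5). ∎

### 3.2 The amount of shrinkage

Take $b=0$ in (5) and use (3). On $\Omega$, for all $\lambda$ and all $s\ge\kappa\sigma$,
$$\big|\langle\eta-\hat\eta,\hat\eta\rangle-s^2D-(s^2-\sigma^2)\,\mathrm{df}\big|\le R(\|\hat\eta\|+R). \tag{8}$$
The inner product on the left measures overshrinkage, because
$$\|\hat\eta-\eta\|^2-\|c\hat\eta-\eta\|^2=2(c-1)\langle\eta-\hat\eta,\hat\eta\rangle-(c-1)^2\|\hat\eta\|^2. \tag{9}$$
Up to the error in (8), overshrinkage therefore has two sources: a positive slope of the marginal likelihood, and an overestimate of the variance. When both are absent, (8) and (9) give the following.

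**Corollary 1.** *Let $s=\sigma$. On $\Omega$, every $\lambda$ with $D=0$, and in particular every EB maximizer, satisfies*
$$\|\hat\eta-\eta\|^2\le\|c\hat\eta-\eta\|^2+(1+2|c-1|)R^2\qquad\text{for all }c\in\mathbb R.$$
*If $\|\hat\eta\|\ge R$, the last term can be replaced by $4R^2$.*

Here $c$ may be chosen with knowledge of both $y$ and $\eta$.

### 3.3 Oracle selection with known variance

Allow the fit to be multiplied by $c>0$, as Zou and Hastie do, and define
$$Q(\lambda,s,c)=\|y-c\hat\eta_{\lambda,s}\|^2+2c\,\sigma^2\mathrm{df}_{\lambda,s}.$$
This is SURE up to an additive constant. For $s=\sigma$ and $c=1$, it is equivalent to the deviance information criterion of Spiegelhalter et al. (2002), and (3) gives
$$Q=\|y\|^2-\|X\hat\beta_\lambda\|^2-2\sigma^2D .$$
So one maximizes $\|X\hat\beta_\lambda\|^2+2\sigma^2D$. This needs only the solution path and the Bayes factor surface at fixed $\sigma$.

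**Theorem 3.** *Consider a family of type (A) or (B), and let $\bar c\ge1$. Let $\mathcal T$ be any set, possibly data dependent, of triples $(\lambda,s,c)$ with $s\ge\kappa\sigma$ and $0<c\le\bar c$. On $\Omega$, every minimizer $(\hat\lambda,\hat s,\hat c)$ of $Q$ over $\mathcal T$ satisfies*
$$\|\hat c\,\hat\eta_{\hat\lambda,\hat s}-\eta\|\ \le\ \inf_{\mathcal T}\|c\,\hat\eta_{\lambda,s}-\eta\|+4\sqrt{\bar c}\,R .$$
*A triple within $\Delta$ of $\inf_{\mathcal T}Q$ satisfies the same bound with $\sqrt\Delta$ added.*

*Proof.* Write $\ell=\|c\hat\eta-\eta\|$. Apply (5) with $b=1/c$ and multiply by $c$. This gives
$$\big|Q-\|\epsilon\|^2-\ell^2\big|\le2R\ell+2\bar cR^2 .$$
Comparing the selected triple with any other yields $(\hat\ell-R)^2\le(\ell+R)^2+4\bar cR^2+\Delta$. Take square roots. ∎

For fixed $\kappa$ and $\bar c$, the ratio of the selected loss to the oracle loss thus tends to one on $\Omega$ whenever the oracle loss is of larger order than $\sigma^2\log N$.

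The order of the remainder cannot be improved for families of type (A). Take $X=I$ and the $n$ shapes $N(0,e_je_j^T)$. Let $\eta$ have one nonzero entry, of size at most $\sigma\sqrt{2\log n}$. The oracle loss is then $O_P(\sigma^2)$, while the minimax risk is of order $\sigma^2\log n$ (Donoho et al., 1992).

### 3.4 Oracle selection with unknown variance

When $\sigma$ is unknown we use the criterion of Rice (1984),
$$Q'(\lambda,s)=\frac{\|y-\hat\eta_{\lambda,s}\|^2}{1-2\,\mathrm{df}_{\lambda,s}/n}.$$

**Theorem 4.** *Consider a family of type (A) or (B). Let $\mathcal T$ be any set, possibly data dependent, of pairs $(\lambda,s)$ with $s\ge\kappa\sigma$ and $\mathrm{df}_{\lambda,s}<n/2$. On $\Omega$, every minimizer of $Q'$ over $\mathcal T$ satisfies*
$$\|\hat\eta_{\hat\lambda,\hat s}-\eta\|\le\inf_{\mathcal T}\frac{\|\hat\eta_{\lambda,s}-\eta\|+5R}{(1-2\,\mathrm{df}_{\lambda,s}/n)^{1/2}} .$$

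*Proof.* Put $h=\mathrm{df}/n$ and $\ell=\|\hat\eta-\eta\|$. By (5) with $b=1$ and $\omega^2=\|\epsilon\|^2/n$,
$$\big|(1-2h)(Q'-\|\epsilon\|^2)-\ell^2\big|\le2R(\ell+R).$$
Since $0<1-2\hat h\le1$, comparison with any other pair gives
$$\hat\ell^2-2R\hat\ell-2R^2\le\frac{(\ell+\sqrt2R)^2}{1-2h}.$$
Hence $\hat\ell\le(1+\sqrt3)R+(\ell+\sqrt2R)(1-2h)^{-1/2}$. ∎

The lower bound on $s$ can be enforced without knowing $\sigma$. The restriction $s\ge2\kappa\|y\|/\sqrt n$ implies it, except on an event of probability at most $e^{-n/C}$.

Also, (5) gives $\sigma^2\mathrm{df}\le\|\epsilon\|\ell+R(\ell+R)$. The leading factor therefore tends to one whenever the oracle loss and $R^2$ are both $o(n\sigma^2)$. This requires no sparsity and no preliminary estimate of $\sigma$.

Roy and Chakraborty integrate the working variance out under the prior $1/s^2$. Write $\tilde\eta_\lambda$ for the resulting posterior mean, and put $s_\lambda=\exp E(\log s\mid y,\lambda)$.

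**Lemma 4.** *For every $\lambda$ and $y\ne0$, we have $\|\tilde\eta_\lambda-\hat\eta_{\lambda,s_\lambda}\|\le\|y\|/\sqrt{n-1}$.*

Consequently, if $\mathcal T$ consists of pairs $(\lambda,s_\lambda)$ meeting the conditions of Theorem 4, that theorem holds for their estimator $\tilde\eta_\lambda$, with $5R$ replaced by $5R+2\|y\|/\sqrt{n-1}$.

## 4 Applications

### 4.1 One large coefficient

A fit can be correctly scaled and still far from the best one. The next example uses the conflict between large and null coefficients under a Laplace prior (cf. Castillo et al., 2015).

**Proposition 1.** *Let $X=I_n$, $\sigma=s=1$ and $\eta=n^3e_1$. With probability tending to one, the following hold.*

1. *Every tuning value in family (B) with $D=0$ has squared error at least $n/2$.*
2. *The Bayesian lasso with $\lambda_1=n^{1/6}$ has squared error at most $Cn^{1/3}$.*
3. *The Bayesian lasso with $\lambda_1=n^{1/4}$, multiplied by a suitable $c\in(0,2]$, has squared error at most $C$.*

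So the EB lasso and the EB elastic net both lose at least $n/2$. By Theorem 3, minimizing $Q$ loses $O_P(n^{1/3})$ with $c=1$, and $O_P(\log n)$ when $c\in(0,2]$ is selected too.

### 4.2 A design with two blocks

Let $\sigma=1$, and let $X=\operatorname{diag}(2I,I)$ have blocks of size $n/2$. Use the Gaussian shape, that is, $\lambda_1=0$. The fit multiplies the two blocks of $y$ by $h_1=4\tau^2/(1+4\tau^2)$ and $h_2=\tau^2/(1+\tau^2)$.

**Tuning for minimum risk can shrink twice.** Let the entries of $\eta$ be 1 in the first block and 0 in the second. The risk is $(n/2)\{(1-h_1)^2+h_1^2+h_2^2\}$. Its minimizer is interior, does not depend on $n$, and satisfies $h_1(1-h_1)(1-2h_1)=h_2^2(1-h_2)$. At that point,
$$E\langle\eta-\hat\eta,\hat\eta\rangle=\frac n2\,h_2^2\,\frac{h_1-h_2}{1-h_1}>0 .$$
By (9), inflation gains an amount of order $n$. The conclusion of Theorem 1 therefore does not follow from good tuning alone.

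**The variance condition in Theorem 1 cannot be dropped.** Let the entries of $\eta$ be $\sqrt3$ in the first block and 1 in the second. Maximizing the marginal likelihood jointly in $(\tau,s)$ matches the mean squares of the two blocks. Hence $\tau^2\to1/2$ and $s^2\to4/3$ in probability. Integrating $s$ out gives the same $\tau$ and the same fit. Then
$$n^{-1}\langle\eta-\hat\eta,\hat\eta\rangle\to\tfrac12\{h_1(3-4h_1)+h_2(1-2h_2)\}=\tfrac16 .$$
This is the limit of $(s^2-\sigma^2)\,\mathrm{df}/n$, as (8) requires.

## 5 Discussions

With the correct variance, marginal likelihood tuning sets the overall size of the fit correctly for every design. It need not find the best fit on the path, whereas minimizing $Q$ does so up to a logarithmic remainder.

All of these results assume Gaussian errors of constant variance and concern the loss at the observed design points. They do not address variable selection or the cost of simulation. Theorems 2–4 use log-concavity and a working noise level bounded below, so they cover neither the horseshoe nor the frequentist lasso. We do not know whether the logarithm is needed for the Laplace shape alone.

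## Supplementary Material

We use the following standard facts.

* **Log-concavity** (Borell, 1974; Prékopa, 1973). Linear images and convolutions of log-concave laws are log-concave, and such a law has a log-concave density on its affine hull. A real log-concave $\xi$ satisfies $E\exp\{|\xi|/(CE|\xi|)\}\le2$. Hence $E\xi^2\le C(E|\xi|)^2$, and $\log Ee^\xi\le CE|\xi|$ when $E|\xi|\le1/C$.
* **Brascamp and Lieb (1976).** A law proportional to $e^{-\|\theta\|^2/2}$ times a log-concave measure satisfies $\operatorname{Var}f\le E\|\nabla f\|^2$. On an interval, a density $e^{-V}$ with $V''>0$ satisfies $\operatorname{Var}f\le E(f'^2/V'')$.
* **Gaussian concentration** (Boucheron et al., 2013). For standard normal $\epsilon$ and 1-Lipschitz $f$, we have $\operatorname{Var}f\le1$ and $P(f-Ef>t)\le e^{-t^2/2}$. Also $|\|\epsilon\|^2-n|\le2\sqrt{nL}+2L$ with probability at least $1-2e^{-L}$.

### Proof of Theorem 1

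Rescale so that $s=1\le\sigma$. For $\nu\in\mathcal N$, put
$$\Psi_\nu(y)=\log\int e^{\langle y,X\beta\rangle-\|X\beta\|^2/2}\,\nu(d\beta),\qquad \Psi=\sup_{\nu\in\mathcal N}\Psi_\nu .$$
Maximizing the marginal likelihood is the same as maximizing $\Psi_\nu(y)$. Each $\Psi_\nu$ is smooth, convex and at most $\|y\|^2/2$. Its gradient and Hessian are the posterior mean and covariance of $X\beta$. Hence $\Psi$ is a finite convex function of at most quadratic growth, and its subgradients grow at most linearly.

By Alexandrov's theorem, $\Psi$ has a second order expansion at almost every $y$. Its distributional Laplacian is a nonnegative measure, whose absolutely continuous part has density $\operatorname{tr}\nabla^2\Psi$ (Evans and Gariepy, 1992, Sections 6.3–6.4).

At such a $y$, let $\hat\nu$ be a maximizer and $S$ its posterior covariance. The function $\Psi-\Psi_{\hat\nu}$ is minimized at $y$, so
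$$\nabla\Psi(y)=\hat\eta,\qquad \nabla^2\Psi(y)\succeq S.$$
In particular, $\hat\eta$ is almost everywhere independent of the choice of maximizer, and it is square integrable.

Identity (3) holds for any proper prior, because $\partial_te^{-\|y-t\theta\|^2/2}$ is bounded over $\theta\in\mathbb R^n$ and $t\in[1,2]$. Dilating $\hat\nu$ cannot raise the marginal likelihood, so $D\le0$. Thus, almost everywhere,
$$\langle y-\hat\eta,\hat\eta\rangle\le\operatorname{tr}S\le\operatorname{tr}\nabla^2\Psi(y).$$

Now integrate by parts against the density of $y$. Smooth cutoffs and the linear growth of $\nabla\Psi$ justify this. Discarding the singular part of the Laplacian gives
$$E\langle\epsilon,\hat\eta\rangle\ \ge\ \sigma^2E\operatorname{tr}\nabla^2\Psi(y)\ \ge\ E\langle y-\hat\eta,\hat\eta\rangle .$$
So $E\langle\eta-\hat\eta,\hat\eta\rangle\le0$. Taking expectations in (9) finishes the proof. ∎

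### Proof of Lemma 1

Symmetry of the prior gives $u(0)=0$. In this proof, expectations are under the posterior given $z$. Put $\zeta=\theta-u(z)$. Differentiation gives $\nabla u=S$ and $\partial_kS_{ij}=T_{ijk}$, where $T_{ijk}=E\zeta_i\zeta_j\zeta_k$.

The Brascamp–Lieb inequality gives $S\preceq I$ and, for symmetric $A$,
$$\operatorname{Var}(\zeta^TA\zeta)\le4\operatorname{tr}(A^2S). \tag{10}$$
For a unit vector $v$, take $A=\partial_vS$. Then
$$\|A\|_F^2=\operatorname{Cov}(\langle v,\zeta\rangle,\zeta^TA\zeta)\le2\|A\|_F,$$
which is the Lipschitz bound.

For the last bound we order the eigenvalues, a device from the stochastic localization literature (Chen, 2021; Guan, 2024). Both sides are rotation invariant, so assume $S=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n$. Fix $i$. Let $A_{jk}=T_{ijk}$ for $j,k\ge i$, and $A_{jk}=0$ otherwise. Then $\operatorname{tr}(A^2S)\le d_i\|A\|_F^2$, so by (10),
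$$\|A\|_F^2=\operatorname{Cov}(\zeta_i,\zeta^TA\zeta)\le2d_i\|A\|_F .$$
Since $T$ is symmetric,
$$\sum_{i,j,k}T_{ijk}^2\le3\sum_i\sum_{j,k\ge i}T_{ijk}^2\le12\sum_id_i^2 .\qquad∎$$

### Proof of Lemma 2

Put $g=\hat\eta-E\hat\eta$ and $w^2=E\|g\|^2$. As a function of $\epsilon$, the map $g$ has Jacobian $J=S(y/s)$.

*Step 1: proof of (6).* Let $w_k^2$ be the squared $L^2$ norm of the Hermite component of $g$ of degree $k$. Then
$$w^2=\sum_{k\ge1}w_k^2,\qquad E\|J\|_F^2=\sum_kk\,w_k^2,\qquad E\sum_i\|\partial_iJ\|_F^2=\sum_kk(k-1)w_k^2 .$$
By Lemma 1, the third quantity is at most $12\kappa^{-2}$ times the second. For $t\ge1$ we have $k\le t+k(k-1)/t$. Taking $t=24\kappa^{-2}$ gives
$$E\|J\|_F^2\le24\kappa^{-2}w^2+\tfrac12E\|J\|_F^2,$$
which is (6).

*Step 2: concentration.* Put $B=\kappa^{-1}(w+\sqrt L)$. Let $P$ be the orthogonal projection onto the span of $\eta$ and $E\hat\eta$, which has dimension at most two. The map $g$ is centered and 1-Lipschitz, so $w-1\le E\|g\|\le w$. The function $\|J\|_F$ is $(2/\kappa)$-Lipschitz. Hence, with probability at least $1-Ce^{-L}$,
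$$\big|\|g\|-w\big|+\|Pg\|+\|P\epsilon\|\le C\sqrt L,\qquad \|J\|_F\le CB,\qquad \big|\|\epsilon\|^2-n\big|\le2\sqrt{nL}+2L. \tag{11}$$

*Step 3: an exponential inequality.* We use the change of variables underlying Ramer's formula (see Üstünel and Zakai, 2000). For $|t|\le1/2$, the map $\epsilon\mapsto\epsilon-tg$ is a diffeomorphism of $\mathbb R^n$. Therefore
$$E\big[\det(I-tJ)\exp\{t\langle\epsilon,g\rangle-t^2\|g\|^2/2\}\big]=1 .$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$E\exp\big\{t(\langle\epsilon,g\rangle-\mathrm{df})-t^2(\|g\|^2/2+\|J\|_F^2)\big\}\le1 .$$
Apply Markov's inequality with $t=\pm\sqrt L/(2B)$. On (11), and outside a further event of probability $2e^{-L}$, we obtain
$$|\langle\epsilon,g\rangle-\mathrm{df}|\le C\sqrt L\,B .$$
Because $\mathrm{df}\le\min(n,\sqrt n\|J\|_F)$, (11) also gives $\big|\|\epsilon\|^2/n-1\big|\,\mathrm{df}\le C\sqrt L\,B$.

*Step 4: recentering.* Write $\hat\eta-b\eta=g+v$, where $v=E\hat\eta-b\eta$ satisfies $Pv=v$. Projecting by $I-P$ and by $P$ shows that
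$$\max(\|g\|,\|v\|)\le\|\hat\eta-b\eta\|+\|Pg\| .$$
On (11), this gives
$$B\le C\kappa^{-1}(\|\hat\eta-b\eta\|+\sqrt L),\qquad |\langle\epsilon,v\rangle|\le C\sqrt L(\|\hat\eta-b\eta\|+\sqrt L).$$
Together with Step 3, these prove the lemma. ∎

### Proof of Lemma 3

Define
$$\chi_\lambda(z)=\log\frac{m_\lambda(0)}{m_\lambda(z)},\qquad \psi_\lambda(z)=\frac{\|z\|^2}2-\chi_\lambda(z)=\log E_0e^{\langle z,\theta\rangle},$$
where $E_0$ denotes posterior expectation given data 0. The Hessians of $\psi$ and $\chi$ are $S$ and $I-S$. Both functions are even, convex and zero at the origin, hence nonnegative. A nonnegative $F$ with Hessian at most $I$ satisfies $\|\nabla F\|^2\le2F$. So $\sqrt{2\psi}$ and $\sqrt{2\chi}$ are 1-Lipschitz.

*Step 1: reduction to $\psi$.* Let $\gamma=(6Y)^{-3}$. It is enough to find $\lambda'$ with $|\psi_\lambda-\psi_{\lambda'}|\le\gamma$ on the ball $\|z\|\le2Y$. Indeed, the Hessian of the difference is 4-Lipschitz by Lemma 1. A second difference with step $h=\gamma^{1/3}$ then bounds its operator norm on $\|z\|\le Y$ by $4\gamma/h^2+2h=1/Y$.

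From now on $\|z\|\le2Y$ and $s=1$. By (3) and (7),
$$-n\le D\le\|z\|^2. \tag{12}$$

*Step 2: the shape.* In family (B) with $\tau>0$, use $|x|\le1+a|x|+(1-a)x^2$ together with (4) and (12). This gives $\sum_jE(|U_j|\mid z)\le CY^2$. By log-concavity, $\sum_jE(U_j^2\mid z)\le CY^4$.

The derivative $\partial_a\log m_\lambda(z)$ is the posterior mean of $\sum_j(U_j^2/2-|U_j|)$ minus its prior mean. Hence $|\partial_a\psi|\le CY^4$, uniformly in $\tau$. A grid of $Y^C$ values of $a$ therefore gives error at most $\gamma/2$.

For both kinds of family, it remains to cover all scales of one fixed shape with error $\gamma/2$.

*Step 3: active scales.* The law of $XU$ lives on a subspace of dimension $d\le n$. The case $d=0$ is trivial. Otherwise its density there is proportional to $e^{-V}$, with $V$ even, convex, lower semicontinuous and $V(0)=0$. The set $K=\{V\le1\}$ is a symmetric convex body. By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt n\,\mathcal E$. Let $r_1,\dots,r_d$ be its semiaxes.

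Let $T$ be a large fixed power of $Y$. Call $\tau$ *active* if $\tau r_j\in[1/T,T]$ for some $j$. On the logarithmic scale, the active values lie in at most $n$ intervals, each of length $2\log T$. By (12), $|\partial\psi/\partial\log\tau|\le CY^2$. So $Y^C$ points cover the active values with error $\gamma/2$.

*Step 4: inactive scales.* Let $\tau>0$ be inactive. Let $H$ be the span of the axes with $\tau r_j>T$, and write $z=z'+z''$ with $z'\in H$ and $z''\perp H$. We show that $\psi(z)$ is close to $\|z'\|^2/2$. Put $V_\tau(\theta)=V(\theta/\tau)$ and $t=2Y/T\le1/2$.

Since $z'/t\in\tau K$, convexity gives $V_\tau((1-t)\theta+z')\le V_\tau(\theta)+t$. Substituting $(1-t)\theta+z'$ for $\theta$ in the integral defining $m(z')$ yields
$$m(z')\ge(1-t)^de^{-t}m(0).$$
Hence $\chi(z')\le3nt$.

The posterior given data 0 has density proportional to $e^{-G}$, where $G=V_\tau+\|\theta\|^2/2$. Since $G(\theta/2)\le G(\theta)/2$, we have $E_0e^{G/2}\le2^d$, and so $E_0V_\tau\le2n$. The norm with unit ball $\tau K$ is at most $1+V_\tau$. The projection of $\tau K$ on $H^\perp$ has radius at most $\sqrt n/T$. Therefore
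$$E_0|\langle z'',\theta\rangle|\le2Y\frac{\sqrt n}{T}(1+2n)\le3n^{3/2}t .$$
For $T$ large, log-concavity gives $\psi(z'')\le Cn^{3/2}t$.

Thus $\chi(z')$ and $\psi(z'')$ are both at most $q=Cn^{3/2}t$. The Lipschitz property of the square roots gives
$$\psi(z)\le\tfrac12(\|z'\|+\sqrt{2q})^2,\qquad \chi(z)\le\tfrac12(\|z''\|+\sqrt{2q})^2 .$$
Since $\psi(z)+\chi(z)=\|z\|^2/2$,
$$\big|\psi(z)-\|z'\|^2/2\big|\le2Y\sqrt{2q}+q\le\gamma/4,$$
provided $T$ is a sufficiently large power of $Y$.

There are at most $n+1$ possible subspaces $H$, and one representative scale for each covers all inactive scales. Finally, add $\tau=0$ to the skeleton. ∎

### Proof of Lemma 4

The posterior density of $\rho=1/s$ is proportional to $\rho^{n-1}m_\lambda(\rho y)$, and $m_\lambda$ is log-concave. The negative log density thus has second derivative at least $(n-1)/\rho^2$. The Brascamp–Lieb inequality gives $\operatorname{Var}(\log s\mid y,\lambda)\le1/(n-1)$.

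By (7),
$$\frac{\partial\hat\eta_{\lambda,s}}{\partial\log s}=\Big\{\int_0^1S(ty/s)\,dt-S(y/s)\Big\}y .$$
Both matrices lie between 0 and $I$, so this vector has norm at most $\|y\|$. As $\tilde\eta_\lambda$ is the posterior average of $\hat\eta_{\lambda,s}$ over $s$, the result follows. ∎

### Proof of Proposition 1

With probability tending to one,
$$\max_j|\epsilon_j|\le n^{1/6}/2,\qquad 3n/4\le\sum_{j\ge2}\epsilon_j^2\le2n.$$
Work on this event, with $n$ large. The posterior factorizes over coordinates. For $\tau>0$, integration by parts and $|\hat\eta_j|\le|y_j|$ give
$$|y_j-\hat\eta_j|\le a/\tau+(1-a)|y_j|/\tau^2 . \tag{13}$$

Suppose $D=0$. If $\hat\eta_1<n^3/2$, the first coordinate alone proves part 1. Otherwise $\tau>0$, and (4) gives $E(|U_1|\mid y)\le n+1$. Hence $\tau\ge n^2/4$. By (13), $|\hat\eta_j-\epsilon_j|\le1/n$ for all $j\ge2$, so the squared error is at least $n/2$.

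Now take the lasso with $\lambda_1\ge n^{1/6}$. For a scalar observation $|z|\le\lambda_1/2$, the log posterior density falls at rate at least $\lambda_1/2$ on both sides of zero. The posterior variance is therefore at most $8/\lambda_1^2$. By (7), $|\hat\eta_j|\le8|\epsilon_j|/\lambda_1^2$ for $j\ge2$, so these coordinates contribute at most $128n/\lambda_1^4$.

By (13), $|\hat\eta_1-\eta_1|\le\lambda_1+|\epsilon_1|\le2\lambda_1$. Taking $\lambda_1=n^{1/6}$ gives part 2. Taking $\lambda_1=n^{1/4}$ and $c=\eta_1/\hat\eta_1$ gives part 3. ∎
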